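\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\chid}{\chi_{\mathcal O_d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of robust Stackelberg controllability for a semilinear heat equation, with data-dependent penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the robust Stackelberg controllability theorem of Hern\'andez-Santamar\'{\i}a and de Teresa. As in their work, the leader's region meets the observation region and the nonlinearity has bounded first and second derivatives. We allow dimension $N\le 10$ instead of $N\le 6$. We first steer the optimality system to zero, and then one exact identity shows that its solution gives the unique saddle point. For a nonlinear equation, this last step needs penalty parameters that are large compared with the data. The original statement has no such restriction. We show by an example that, without it, the conclusion is false for the leaders constructed in the original proof, and for all leaders of polynomial size in the data. We do not decide whether still larger leaders could remove the restriction.
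\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded connected open set of class $C^2$, let $T>0$, and write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$. Given disjoint nonempty open sets $\omega,\cO\subset\Omega$, we study
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+v\chi_{\cO}+\psi\quad\text{in }Q,\\
y=0\quad\text{on }\Sigma,\qquad y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
Throughout the paper,
\begin{equation}\label{hypf}
f\in C^2(\R),\qquad f(0)=0,\qquad L:=\|f'\|_\infty<\infty,\qquad \|f''\|_\infty<\infty.
\end{equation}
The function $\psi$ is a disturbance, and the two controls have separate tasks:
\begin{enumerate}
\item the \emph{follower} $v$ keeps $y$ near a target $y_d$ against the least favourable $\psi$;
\item the \emph{leader} $h$, knowing how $v$ and $\psi$ will react, enforces $y(T)=0$.
\end{enumerate}

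The first task is a robust control problem in the sense of Bewley, Temam and Ziane \cite{BTZ}. Hierarchies of controls for parabolic equations go back to Lions \cite{Lions}, and Araruna, Fern\'andez-Cara and Santos \cite{AFS} treated leaders with an exact controllability objective. The two ideas were combined by Hern\'andez-Santamar\'{\i}a and de Teresa \cite{HT}, whose main theorem is our subject. They obtain the follower's reaction from a minimax theorem. The same route is taken in later work on the Navier--Stokes system \cite{MT}, on boundary controls \cite{HP} and on stochastic equations \cite{EOR}.

\subsection{The control problem}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(Q)$, and add a subscript $\Omega$ for those of $L^2(\Omega)$. Let $\cO_d\subset\Omega$ be open and let $y_d\in L^2(\cO_d\times(0,T))$. The functions $h\in L^2(\omega\times(0,T))$, $v\in L^2(\cO\times(0,T))$ and $y_d$ are always extended by zero to $Q$. For penalty parameters $\ell,\gamma>0$, set
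\begin{equation}\label{J}
J_r(v,\psi;h)=\frac12\|(y-y_d)\chid\|^2+\frac{\ell^2}{2}\|v\|^2-\frac{\gamma^2}{2}\|\psi\|^2,
\end{equation}
where $y$ solves \eqref{state}.

\begin{definition}
A pair $(\bar v,\bar\psi)\in L^2(\cO\times(0,T))\times L^2(Q)$ is a saddle point associated with the leader $h$ if, for every $(v,\psi)$ in that space,
\[
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h).
\]
\end{definition}

We use the abbreviations
\[
P=\partial_t-\Delta,\qquad P^*=-\partial_t-\Delta,\qquad \mu=\min\{\gamma^2,\ell^2\},\qquad b=\gamma^{-2}-\ell^{-2}\chi_{\cO}.
\]
Note that $|b|\le1/\mu$. All equations are solved in
\[
W=\{u\in L^2(0,T;H^1_0(\Omega)):\ u_t\in L^2(0,T;H^{-1}(\Omega))\},
\]
so the Dirichlet condition will not be repeated. The first-order conditions for a saddle point turn out to be
\begin{equation}\label{pair}
\bar v=-\ell^{-2}q\chi_{\cO},\qquad \bar\psi=\gamma^{-2}q,
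\end{equation}
where $(y,q)$ solves the \emph{optimality system}
\begin{equation}\label{OS}
\begin{cases}
Py+f(y)=h+bq, & y(0)=y_0,\\
P^*q+f'(y)q=(y-y_d)\chid, & q(T)=0.
\end{cases}
\end{equation}
In that case $y$ is the solution of \eqref{state} for $(h,\bar v,\bar\psi)$.

\subsection{Main results}

\begin{theorem}\label{main}
Assume \eqref{hypf}, $\omega\cap\cO_d\ne\emptyset$ and $N\le10$. There are $C_*,m>0$, depending only on $\Omega,\omega,\cO_d,T$ and $L$, with the following property. Let $\rho(t)=e^{m/(T-t)}$, let $\min\{\gamma^2,\ell^2\}>C_*$, and let $y_0,y_d$ be any data with
\[
D:=\|y_0\|_\Omega+\|\rho y_d\|<\infty.
\]
\begin{enumerate}
\item[(i)] There are a leader $h$ with $\|h\|\le C_*D$ and a solution $(y,q)$ of \eqref{OS} with $y(T)=0$. The pair \eqref{pair} is a critical point of $J_r(\cdot,\cdot;h)$.
\item[(ii)] This pair is a saddle point associated with $h$, and the only one, provided that
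\begin{equation}\label{threshold}
\min\{\gamma^2,\ell^2\}>C_*\bigl(1+\|f''\|_\infty D\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

This gives the conclusion of \cite[Theorem 3]{HT} for every nonlinearity admitted there, for data of any size, and for $N\le10$ rather than $N\le6$. In one respect it is weaker than the printed statement. In \cite{HT} the lower bounds for $\gamma$ and $\ell$ are chosen before $y_0$ and $y_d$, whereas \eqref{threshold} involves $D$ unless $f$ is linear.

The argument of \cite{HT} does not justify that order of quantifiers. In the proof of its Proposition 9, the first term of formula (28), namely $\iint(y-y_d)y''$, is estimated without the factor $\|(y-y_d)\chid\|$. (We refer throughout to the arXiv text.) Our second result shows that the omission matters.

\begin{theorem}\label{counter}
Let $N\le10$, $f(r)=1-\cos r$ and $y_0=0$, and suppose that $\cO_d$ meets both $\omega$ and $\cO$. Fix $\gamma=\ell$, of any sufficiently large value. There is $\nu>0$ such that, for every sufficiently large $M$, some target $y_d\in C_c^\infty(\cO_d\times(0,T/2))$ with $\|y_d\|=M$ has the following property: no leader with
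\[
\|h\|\le\exp(\nu M^{1/7})
\]
has an associated saddle point.
\end{theorem}

The leaders built in \cite[Section 4]{HT} satisfy $\|h\|\le C(\|y_0\|_\Omega+\|\rho y_d\|)$, with a weight that is bounded on $(0,T/2)$. For the targets of Theorem \ref{counter} with $M$ large, they therefore have no saddle point at all. Thus the statement with data-independent thresholds is false for those leaders, and for any leaders bounded polynomially in $D$. It is also false if the follower must have a response to every leader, as in the formulation of \cite[Section 1.1]{HT}. What we neither prove nor disprove is the bare existence, with data-independent thresholds, of one suitable leader of unrestricted size.

The proof of Theorem \ref{main} is short mainly because it looks for a saddle point only after the leader has been found. There is then a single candidate, and we compare it directly with all competitors. This replaces the first and second derivatives of the control-to-state map, the implicit function theorem, the convexity analysis and the minimax theorem used in \cite{HT}. In the controllability part we use one fixed Carleman weight and produce exact controls at once, with no approximate controls and no limit in a penalization. As in \cite{HT}, the only result quoted beyond standard parabolic theory and functional analysis is the Carleman inequality for the scalar heat equation.

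The ingredients have precedents. Controlling the optimality system first and checking the equilibrium property afterwards is the order followed for semilinear Nash equilibria in \cite{AFS}. Our comparison is a saddle point version of an argument of Ahmad Ali, Deckelnick and Hinze \cite{ADH}, who show that a critical point of an elliptic control problem is a global minimum when its adjoint state is small. The removal of one observation in Section \ref{sec:obs} is the device of \cite{dT}, also used in \cite{HT}; we only shorten the computation. Kakutani's theorem is applied as in \cite{FZ}. For another effect of the target on a semilinear problem, the loss of uniqueness of minimizers, see \cite{Pighin}.

Section \ref{sec:robust} deals with the saddle point and Section \ref{sec:obs} with observability. Theorem \ref{main} is proved in Section \ref{sec:main}. Section \ref{sec:counter} proves Theorem \ref{counter} and is not needed for Theorem \ref{main}.

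\section{The robust control problem}\label{sec:robust}

We recall the standard parabolic estimates (see \cite[Section 7.1]{Evans}). There is $C_0=C_0(\Omega,T,L)\ge1$ such that, if $\|a\|_\infty\le L$ and $Pu+au=F\in L^2(Q)$, then
\begin{align}
\|u\|+\|u\|_W+\max_t\|u(t)\|_\Omega&\le C_0\bigl(\|u(0)\|_\Omega+\|F\|\bigr),\label{E1}\\
\|u\|_{L^\infty(0,T;H^1)}+\|u\|_{L^2(0,T;H^2)}&\le C_0\|F\|\qquad\text{if }u(0)=0.\label{E2}
\end{align}
They hold with the same constant on shorter time intervals, and for $P^*$ with time reversed. Until the end of Section \ref{sec:main}, $C$ denotes constants that depend only on $\Omega,\omega,\cO_d,T$ and $L$. In the present section $N\le10$, and $h$ is fixed and omitted from the notation.

\subsection{Existence of the saddle point}

\begin{lemma}\label{expansion}
Let $y$ be the state of a pair $(v,\psi)$, and let $q$ solve the second line of \eqref{OS}. Let $y+z$ be the state of another pair $(v+v',\psi+\psi')$, and put
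\[
R=f(y+z)-f(y)-f'(y)z,\qquad E=\|z\chid\|^2-2(q,R).
\]
Then
\begin{equation}\label{identity}
\begin{split}
J_r(v+v',\psi+\psi')-J_r(v,\psi)={}&(q+\ell^2v,v')+(q-\gamma^2\psi,\psi')\\
&+\tfrac12\bigl(\ell^2\|v'\|^2-\gamma^2\|\psi'\|^2+E\bigr),
\end{split}
\end{equation}
and
\begin{equation}\label{kappa}
|E|\le\kappa(y)\|v'+\psi'\|^2,\qquad \kappa(y):=C\bigl(1+\|f''\|_\infty\|(y-y_d)\chid\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $k=v'+\psi'$. Then $Pz+f'(y)z=k-R$ and $z(0)=0$. Testing this equation with $q$ gives
\[
((y-y_d)\chid,z)=(q,k-R).
\]
Expanding the three squares in \eqref{J} now yields \eqref{identity}.

We also have $Pz+az=k$ with $a=\int_0^1f'(y+\lambda z)\,d\lambda$, so \eqref{E2} applies to $z$ as well as to $q$. For $N\le10$ we have $H^1(\Omega)\subset L^{5/2}(\Omega)$ and $H^2(\Omega)\subset L^{10/3}(\Omega)$. Since $\frac25+\frac3{10}+\frac3{10}=1$, H\"older's inequality gives
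\[
\iint_Q|q|z^2\le C\|q\|_{L^\infty(0,T;H^1)}\|z\|^2_{L^2(0,T;H^2)}\le C\|(y-y_d)\chid\|\,\|k\|^2.
\]
Together with $|R|\le\frac12\|f''\|_\infty z^2$ and $\|z\|\le C_0\|k\|$, this proves \eqref{kappa}.
\end{proof}

The constant $\kappa(y)$ depends only on the base point, however large the increments are. This is why no convexity is needed.

\begin{proposition}\label{verify}
If $(y,q)$ solves \eqref{OS}, then \eqref{pair} is a critical point of $J_r$. If moreover $\mu>\kappa(y)$, it is the unique saddle point.
\end{proposition}

\begin{proof}
At $(\bar v,\bar\psi)$ the linear terms in \eqref{identity} vanish, and the rest is quadratically small by \eqref{kappa}. So the pair is critical. Let $\mu>\kappa(y)$. Taking first $v'=0$ and then $\psi'=0$, we get
\begin{equation}\label{strict}
J_r(\bar v,\psi)<J_r(\bar v,\bar\psi)<J_r(v,\bar\psi)\qquad\text{for all }\psi\ne\bar\psi,\ v\ne\bar v.
\end{equation}
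If $(\tilde v,\tilde\psi)$ is any saddle point, then
\[
J_r(\bar v,\bar\psi)\le J_r(\tilde v,\bar\psi)\le J_r(\tilde v,\tilde\psi)\le J_r(\bar v,\tilde\psi)\le J_r(\bar v,\bar\psi).
\]
All these numbers are equal, and \eqref{strict} forces $(\tilde v,\tilde\psi)=(\bar v,\bar\psi)$.
\end{proof}

\subsection{Characterization of the saddle point}

The following converse is used only in Remark \ref{rem} and Section \ref{sec:counter}.

\begin{proposition}\label{necessary}
Every saddle point has the form \eqref{pair} for a solution $(y,q)$ of \eqref{OS}.
\end{proposition}

\begin{proof}
By Lemma \ref{expansion}, $J_r$ is differentiable, with partial gradients $q\chi_{\cO}+\ell^2v$ and $q-\gamma^2\psi$. Both vanish at a saddle point.
\end{proof}

\section{The null controllability problem: the observability inequality}\label{sec:obs}

From now on $\mu\ge\mu_0:=2C_0^2$. For potentials with $\|a\|_\infty,\|c\|_\infty\le L$, consider the linear system
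\begin{equation}\label{lin}
\begin{cases}
Py+ay=h+bq, & y(0)=y_0,\\
P^*q+cq=(y-y_d)\chid, & q(T)=0,
\end{cases}
\end{equation}
and its adjoint
\begin{equation}\label{adj}
\begin{cases}
P^*\varphi+a\varphi=\theta\chid, & \varphi(T)=\varphi^T\in L^2(\Omega),\\
P\theta+c\theta=b\varphi, & \theta(0)=0.
\end{cases}
\end{equation}
In either system, solving the two equations in turn defines an affine map of $L^2(Q)$. By \eqref{E1} its Lipschitz constant is at most $C_0^2/\mu\le\frac12$. Hence both systems have unique solutions, and
\begin{equation}\label{apriori}
\|y\|_W+\|q\|_W\le C\bigl(\|y_0\|_\Omega+\|h\|+\|y_d\|\bigr).
\end{equation}
On $Q_\tau=\Omega\times(0,\tau)$, $0<\tau\le T$, the same estimate \eqref{E1} gives $\|\theta\|_{L^2(Q_\tau)}\le\frac12\bigl(\|\varphi(\tau)\|_\Omega+\|\theta\|_{L^2(Q_\tau)}\bigr)$. Therefore
\begin{equation}\label{early}
\|\theta\|_{L^2(Q_\tau)}\le\|\varphi(\tau)\|_\Omega,\qquad \|\varphi(0)\|_\Omega\le2C_0\|\varphi(\tau)\|_\Omega.
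\end{equation}

\begin{proposition}\label{obs}
Let $\omega\cap\cO_d\neq\emptyset$. There are $C_1,m>0$, depending only on $\Omega,\omega,\cO_d,T$ and $L$, such that for $\mu\ge\mu_0$ and $\rho(t)=e^{m/(T-t)}$ every solution of \eqref{adj} satisfies
\begin{equation}\label{obsineq}
\|\varphi(0)\|_\Omega+\|\rho^{-1}\theta\|\le C_1\|\varphi\chi_\omega\|.
\end{equation}
\end{proposition}

We need the Carleman inequality of Fursikov and Imanuvilov \cite{FI}; see also \cite[Lemma 1.3]{FG}. We state it with the second large parameter already fixed. Put $\sigma(t)=1/(t(T-t))$.

\begin{lemma}\label{carleman}
Let $\mathcal B\subset\subset\Omega$ be a ball. There are a strictly positive $\beta\in C^2(\overline\Omega)$ and constants $s_0,K_0>0$, depending only on $\Omega,\mathcal B,T$, such that
\[
\iint_Qe^{-2s\sigma\beta}\bigl(s\sigma|\nabla u|^2+s^3\sigma^3u^2\bigr)\le K_0\iint_Qe^{-2s\sigma\beta}\bigl(|Pu|^2+s^3\sigma^3u^2\chi_{\mathcal B}\bigr)
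\]
for all $s\ge s_0$ and all $u\in W$ with $Pu\in L^2(Q)$. The same holds with $P^*$ in place of $P$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{obs}]
Choose a ball $\mathcal B\subset\subset\omega\cap\cO_d$ and $0\le\eta\in C_c^\infty(\omega\cap\cO_d)$ with $\eta=1$ on $\mathcal B$. Apply Lemma \ref{carleman} to $\varphi$ and to $\theta$, and add. Since $|P^*\varphi|^2+|P\theta|^2\le C(\varphi^2+\theta^2)$ and $\sigma\ge4/T^2$, the source terms are absorbed for some $s$ depending only on $\Omega,\mathcal B,T,L$. Fix this $s$, and set $w=e^{-s\sigma\beta}$ and $\zeta=\eta\sigma^3w^2$. We obtain
\begin{equation}\label{I}
I^2:=\iint_Qw^2\bigl(\varphi^2+\theta^2+|\nabla\theta|^2\bigr)\le C\iint_Q\zeta(\varphi^2+\theta^2).
\end{equation}

The function $\zeta$ vanishes at $t=0$ and $t=T$. Because $\min\beta>0$,
\[
|\zeta|+|\nabla\zeta|+|P\zeta|\le C\sigma^5w^2\chi_\omega\le Cw\chi_\omega.
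\]
On the support of $\zeta$ we have $\theta=(P^*+a)\varphi$, so $(\zeta\theta,\theta)=(\varphi,(P+a)(\zeta\theta))$. Using the equation for $\theta$ and the Cauchy--Schwarz inequality, we find
\[
\iint_Q\zeta(\varphi^2+\theta^2)=\bigl(\varphi,\ (1+b)\zeta\varphi+(a-c)\zeta\theta+\theta P\zeta-2\nabla\zeta\cdot\nabla\theta\bigr)\le C\|\varphi\chi_\omega\|\,I.
\]
With \eqref{I}, this gives $I\le C\|\varphi\chi_\omega\|$.

Let $m=2s\max\beta/T$. For $t\ge T/2$ we have $\rho^{-1}\le w$, so the norm of $\rho^{-1}\theta$ in $L^2(\Omega\times(T/2,T))$ is at most $I$. On $[T/2,3T/4]$ the weight $w$ is bounded below, so some $\tau$ in this interval satisfies $\|\varphi(\tau)\|_\Omega\le CI$. By \eqref{early} and $\rho\geq1$, both $\|\varphi(0)\|_\Omega$ and $\|\rho^{-1}\theta\|_{L^2(Q_{T/2})}$ are then at most $CI$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:main}

Let $\mu\ge\mu_0$, let $\rho$ and $C_1$ be as in Proposition \ref{obs}, and let $D<\infty$. We begin with the linear system.

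\begin{proposition}\label{lincontrol}
If $\|a\|_\infty,\|c\|_\infty\le L$, there is a leader with $\|h\|\le C_1D$ for which the solution of \eqref{lin} satisfies $y(T)=0$.
\end{proposition}

\begin{proof}
Test the equations in \eqref{lin} with $\varphi$ and $\theta$ respectively. The coupling terms cancel, leaving
\begin{equation}\label{duality}
(y(T),\varphi^T)_\Omega=(h,\varphi)+(y_0,\varphi(0))_\Omega-(y_d,\theta).
\end{equation}
As $\varphi^T$ ranges over $L^2(\Omega)$, the functions $\varphi\chi_\omega$ form a subspace of $L^2(\omega\times(0,T))$. By \eqref{obsineq}, the linear form
\[
\varphi\chi_\omega\longmapsto(y_d,\theta)-(y_0,\varphi(0))_\Omega
\]
is well defined on this subspace and has norm at most $C_1D$. By the Riesz theorem it is represented by some $h$ with $\|h\|\le C_1D$. For this $h$, the right side of \eqref{duality} is zero for every $\varphi^T$.
\end{proof}

We use Kakutani's theorem in the following form \cite{Glicksberg}. Let $K$ be a nonempty compact convex subset of a Banach space. If $\Lambda$ assigns to each point of $K$ a nonempty convex subset of $K$ and has closed graph, then $y\in\Lambda(y)$ for some $y\in K$.

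\begin{proof}[Proof of Theorem \ref{main}]
Write $f(r)=g(r)r$, where $g(r)=\int_0^1f'(\lambda r)\,d\lambda$ is continuous and $|g|\le L$. For $z\in L^2(Q)$, let $\Lambda(z)$ be the set of first components $y$ of solutions of \eqref{lin} with
\[
a=g(z),\qquad c=f'(z),\qquad \|h\|\le C_1D,\qquad y(T)=0.
\]
This set is convex, and it is nonempty by Proposition \ref{lincontrol}. By \eqref{apriori} it lies in a fixed ball $K=\{y:\|y\|_W\le CD\}$, which is compact in $L^2(Q)$ by the Aubin--Lions lemma.

To see that the graph is closed, let $z_n\to z$ and $y_n\to y$ in $L^2(Q)$, where $y_n\in\Lambda(z_n)$ comes with $h_n$ and $q_n$. Along a subsequence, $z_n\to z$ almost everywhere, $h_n\rightharpoonup h$, and $(y_n,q_n)\to(y,q)$ weakly in $W\times W$ and strongly in $L^2(Q)\times L^2(Q)$. By dominated convergence, $g(z_n)y_n\to g(z)y$ and $f'(z_n)q_n\to f'(z)q$ in $L^2(Q)$. The equations, the values at $t=0$ and $t=T$, and the bound on the leader all pass to the limit. Hence $y\in\Lambda(z)$.

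A fixed point of $\Lambda$ in $K$ gives a solution $(y,q)$ of \eqref{OS} with $y(T)=0$, $\|h\|\le C_1D$ and $\|y\|\le CD$. Since $\|y_d\|\le D$, we have
\[
\kappa(y)\le C_2(1+\|f''\|_\infty D),
\]
where $C_2$ depends only on $\Omega,\omega,\cO_d,T,L$. Take $C_*=\max\{\mu_0,C_1,C_2\}$. Both assertions now follow from Proposition \ref{verify}.
\end{proof}

\begin{remark}\label{rem}
Under \eqref{threshold}, the leader can be chosen of minimal norm. Indeed, \eqref{apriori} and the passage to the limit above, with $z_n=y_n$, show that the leaders for which \eqref{OS} has a solution with $y(T)=0$ form a weakly sequentially closed set. It has an element of least norm, which satisfies $\|h\|\le C_1D$, so the last paragraph of the proof applies to it. By Proposition \ref{necessary}, this set contains every leader having a saddle point whose state vanishes at time $T$.
\end{remark}

\section{Proof of Theorem \ref{counter}}\label{sec:counter}

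When $\gamma=\ell$, the follower and the disturbance cancel in $\cO$, so the state stays very small there for a short time. We show that the saddle inequalities then bound $q$ in a way that is incompatible with a large target.

Here $L=1$. Fix $\gamma=\ell$ with $\gamma^2\ge\mu_0$. Choose $\phi,\eta\in C_c^\infty((\cO\cap\cO_d)\times(0,1))$ with $\iint\phi^2=1$ and $\eta=1$ on the support of $\phi$. Let $d(x)=\operatorname{dist}(x,\R^N\setminus\cO)$, and take $\nu>0$ such that $d\ge2\nu$ on the support of $\phi$. For $M$ large, put
\[
\delta=M^{-2/7}<\min\{1,T/2\},\qquad A=e^{\nu/\sqrt\delta}=\exp(\nu M^{1/7})\ge M,
\]
and
\[
\phi_\delta(x,t)=\phi(x,t/\delta),\qquad \eta_\delta(x,t)=\eta(x,t/\delta),\qquad y_d=\delta^{-4}\phi_\delta.
\]
Then $\|y_d\|=M$ and $(y_d,\phi_\delta)=\delta^{-3}$. In this section $C$ may also depend on $\gamma,\phi,\eta$, but not on $\delta$ or $h$.

Suppose that a leader with $\|h\|\le A$ has a saddle point. By Proposition \ref{necessary}, it comes from a solution $(y,q)$ of \eqref{OS}. This is a solution of \eqref{lin} with $a=g(y)$ and $c=f'(y)$, so \eqref{apriori} gives $\|q\|\le CA$.

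\medskip
\emph{Step 1. The state is small on the support $S$ of $\phi_\delta$.} We use the classical exponential weight argument for heat equations (see \cite{Davies}). The source $F=h+bq$ vanishes in $\cO\times(0,T)$, because $\omega\cap\cO=\emptyset$ and $\gamma=\ell$. Thus $e^{d/\sqrt\delta}F=F$, and $\|F\|\le CA$. Put $u=e^{d/\sqrt\delta}y$ and test the equation for $y$ with $e^{2d/\sqrt\delta}y$. Since $|\nabla d|\le1$,
\[
\frac12\frac{d}{dt}\|u\|_\Omega^2\le(\delta^{-1}+1)\|u\|_\Omega^2+\|F\|_\Omega\|u\|_\Omega,\qquad u(0)=0.
\]
Gronwall's lemma gives $\|u(t)\|_\Omega\le CA$ for $t\le\delta$. On $S$ we have $e^{d/\sqrt\delta}\ge A^2$, and therefore
\begin{equation}\label{small}
\|y\chi_S\|\le C/A.
\end{equation}

\emph{Step 2. The saddle inequalities bound $q$.} For $z\in C_c^\infty(\cO\times(0,T))$, write $[z]=\|Pz\|+\|z\|$. Given $\eps>0$, the function
\[
k=\eps Pz+f(y+\eps z)-f(y)
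\]
is supported in $\cO\times(0,T)$ and satisfies $\|k\|\le\eps[z]$. It may be added either to $\bar v$ or to $\bar\psi$, and in both cases the new state is $y+\eps z$. By \eqref{identity}, the two saddle inequalities give $|E|\le\gamma^2\|k\|^2$. By dominated convergence, $E/\eps^2\to\|z\chid\|^2-(q\cos y,z^2)$ as $\eps\to0$. Hence
\[
|(q\cos y,z^2)|\le(1+\gamma^2)[z]^2.
\]
By polarization, $|(q\cos y,z_1z_2)|\le2(1+\gamma^2)[z_1][z_2]$ for any two such functions. Take $z_1=\eta_\delta$ and $z_2=P\phi_\delta$. Then $z_1z_2=P\phi_\delta$, $[z_1]\le C\delta^{-1/2}$ and $[z_2]\le C\delta^{-3/2}$, so
\begin{equation}\label{second}
|(q\cos y,P\phi_\delta)|\le C\delta^{-2}.
\end{equation}

\emph{Step 3. Conclusion.} Testing the equation for $q$ with $\phi_\delta$ gives
\[
\delta^{-3}=(y_d,\phi_\delta)=-(q\cos y,P\phi_\delta)+(y,\phi_\delta)-\bigl(q,\ (1-\cos y)P\phi_\delta+\phi_\delta\sin y\bigr).
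\]
Both $|1-\cos y|$ and $|\sin y|$ are at most $|y|$, and $|\phi_\delta|+|P\phi_\delta|\le C\delta^{-1}\chi_S$. By \eqref{small}, \eqref{second} and $\|q\|\le CA$,
\[
\delta^{-3}\le C\delta^{-2}+C\delta^{-1}(1+\|q\|)\|y\chi_S\|\le C\delta^{-2}.
\]
This is impossible for small $\delta$, that is, for large $M$. \qed

\end{document}
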